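\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{Polynomial minimax rates for quantile regression at all levels with measurement errors of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax rate for linear and nonlinear quantile regression with an error-prone covariate when the model holds at every quantile level. The rate is polynomial, even for normal errors. For $p$ coefficient functions with $\alpha$ derivatives it equals
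$(\log n/n)^{\alpha/(2\alpha+4\lceil p/2\rceil-3)}$
in the supremum norm. It is attained by an estimator that knows neither the distribution nor the variance of the error, and uses no replicates, instruments or deconvolution. It cannot be improved when the error is normal and the distributions of both the error and the covariate are known. The main conditions are that the covariate is scalar, the quantile curves are monotone and sufficiently smooth, and the latent density is bounded away from zero on its support. Modelling all levels is essential: if two arbitrarily short intervals of levels, one on each side of the level of interest and close enough to it, are left unspecified, no polynomial rate is possible.
\end{abstract}

\section{Introduction}
Quantile regression \citep{KB78} describes how a covariate acts on each part of the distribution of a response. When the covariate is recorded with error, the usual estimator is inconsistent, as it is in mean regression \citep{CRSC06}. A correction is much harder to find, because the quantile score is discontinuous and normal errors smooth out discontinuities very efficiently. Under normal errors, densities, distribution functions, quantiles and regression functions of finite smoothness can only be estimated at logarithmic rates \citep{CH88,Fan91,FT93,DRT16}. Even the regression coefficient of a non-analytic function of the latent variable admits no polynomial rate in general \citep{CGK25}.

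Two kinds of model have been used. The first restricts a single quantile level. Here \citet{HL00} rely on spherical symmetry of the errors, \citet{WSZ12} correct a smoothed loss, and \citet{FGS17} use repeated measurements. A nonparametric treatment with instruments is given by \citet{Sch08}. Recently \citet{LMW26} extended the corrected score approach to nonlinear models with normal errors by means of complex variates. They aim at a fast rate without deconvolution, and they close by asking how more flexible errors could be handled. The second kind of model, due to \citet{WC09}, restricts all levels at once. Their estimator requires the conditional distribution of the covariate given its surrogate and is shown to be consistent. The assumption on all levels is commonly viewed as a drawback of the method. We know of no result on the attainable rate in this model, or on whether the assumption buys anything.

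Some neighbouring problems are better understood. \citet{HLLP21} and \citet{Su26} use a linear model at all levels when the error is in the response, and derive rates for parametric, ordinary smooth errors. If the regression error is additive and independent of the covariate, identification without side information goes back to \citet{Rei50} and \citet{SH13}. If moreover the regression is linear with known slope, the response is a second measurement and the method of \citet{LV98} applies. These arguments use an independence that fails as soon as the effect of the covariate changes with the level.

We consider a general, possibly nonlinear, quantile model at all levels, with one surrogate whose error distribution is unknown. We show that finitely many moments of the surrogate, taken within intervals of the response, determine the coefficient functions in a H\"older stable way. The information comes from the edges of the support of the latent variables. Matching these moments gives an estimator with a polynomial rate, and we prove that the rate is optimal. For a straight line it is $(\log n/n)^{\alpha/(2\alpha+1)}$, the rate of density estimation without any measurement error. Each further pair of parameters adds $4$ to the denominator of the exponent. We then show that all polynomial rates are lost when two short intervals of levels are left out of the model. In our setting, therefore, knowledge of the error distribution does not improve the rate, whereas the assumption on all levels changes it from subpolynomial to polynomial.

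\section{Methods}
\subsection{Model and Method}
Let $X$ be a scalar covariate and suppose that the conditional quantile function of $Y$ is
\begin{equation}\label{eq:model}
Q_{Y\mid X}(t\mid x)=m\{x,\beta(t)\},\qquad 0<t<1,
\end{equation}
where $m$ is known and $\beta:[0,1]\to\cB\subset\R^p$ is unknown. We observe $n$ independent copies $(W_i,Y_i)$ of $(W,Y)$, where $W=X+U$ and $U$ is independent of $(X,Y)$. The distribution $F$ of $U$ and the quantile function $\xi:[0,1]\to\cX$ of $X$ are unknown. Put $\theta=(\beta,\xi)$ and
\[
Q(s,t)=m\{\xi(s),\beta(t)\}.
\]
Then $(X,Y)$ is distributed as $\{\xi(s),Q(s,t)\}$ with $(s,t)$ uniform on the unit square. The parameter sets $\Theta$ for $\theta$ and $\cF$ for $F$ are specified in Section~\ref{sec:theory}.

Let $[\underline y,\overline y]$ contain $m(\cX\times\cB)$ in its interior. For $y$ in this interval and $k\ge0$ define
\[
\Gamma_k(y)=E\{X^k\one(Y\le y)\},\qquad \Lambda_k(y)=E\{W^k\one(Y\le y)\}.
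\]
With $\mu_k=E(U^k)$,
\begin{equation}\label{eq:binom}
\Lambda_k=\sum_{j=0}^k\binom kj\mu_{k-j}\Gamma_j .
\end{equation}
Let $\mathcal J_n$ be the set of intervals $(y,y']$ with endpoints on a grid of mesh $n^{-1/2}$ that just covers $[\underline y,\overline y]$. We let $(\wh\theta,\wh F)$, with $\wh\theta=(\wh\beta,\wh\xi)$, minimize
\begin{equation}\label{eq:crit}
\Delta_n(\theta,F)=\max_{0\le k\le n}\ \max_{J\in\mathcal J_n}\ \frac{e^{-k^2}}{|J|^{1/2}}
\Big|\frac1n\sum_{i=1}^nW_i^k\one(Y_i\in J)-E_{\theta,F}\{W^k\one(Y\in J)\}\Big|
\end{equation}
over $\Theta\times\cF$. This set is compact under uniform and weak convergence and the criterion is continuous, so a measurable minimizer exists. There is no bandwidth, and no characteristic function is inverted. Comparing standardized residuals over all intervals is an idea from nonparametric regression \citep{Nem85,DK01}.

\subsection{Theory}\label{sec:theory}
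For an integer $j\ge0$, let $\|g\|_j$ be the largest supremum norm of the weak derivatives of $g$ of order at most $j$. Let
$\|g\|_{1/2}=\|g\|_0+\sup_{y\ne y'}|g(y)-g(y')|/|y-y'|^{1/2}$.
For vector functions we take the maximum over components. Subscripts $x,y,s,t,\beta$ denote partial derivatives. Throughout,
\[
r=\lceil p/2\rceil-1,\qquad \gamma=\frac{2\alpha}{2\alpha+4r+1},\qquad
\rho_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+4r+1)} .
\]

A simple case shows where the information lies. Let $X$ be uniform on $[0,1]$ and $Y=X+\epsilon$, with $\epsilon$ independent of $X$. Integration by parts gives
\[
\frac{d}{dy}E\{(1-W)\one(Y\le y)\}=\int_0^1(1-x)f_\epsilon(y-x)\,dx=F_\epsilon(y)-\int_0^1F_\epsilon(y-x)\,dx .
\]
The left side can be estimated like an ordinary density, whatever the law of the centred error. The right side is the conditional distribution function of $Y$ at the edge $x=0$, minus a smoother term. The other edge gives a second such function, and two edges determine a line. For $p$ parameters we shall need $r$ derivatives in $x$ at each edge. The work lies in doing this when the edges, the density of $X$ and the law of $U$ are all unknown.

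We use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $\cX$ is a compact interval, $\cB$ is compact and convex, and $m$ is infinitely differentiable near $\cX\times\cB$. Distinct points of $\cB$ give functions $m(\cdot,\beta)$ that do not coincide on any interval of positive length.
\item\label{c2} For $x_0<x_1$ in $\cX$ and $\beta\in\cB$, the vectors $\partial_x^im_\beta(x_l,\beta)$, $0\le i\le r$, $l=0,1$, span $\R^p$.
\item\label{c3} For an integer $\alpha\ge4r+3$ and a constant $L>1$, $\Theta$ consists of all $\theta$ with $\|\theta\|_\alpha\le L$ and $\xi',\,Q_s,\,Q_t\ge1/L$.
\item\label{c4} $\cF$ consists of all distributions with $E(U)=0$ and $E\exp(|U|/L)\le L$.
\end{enumerate}
Condition \ref{c1} does not require analyticity. Since $2r+2\ge p$, Condition \ref{c2} holds whenever every nonzero linear combination of the components of $m_\beta$ has fewer than $p$ zeros, counted with multiplicity. This covers polynomials of any degree and $\beta_0+\beta_1g(x)$ with $g'>0$. It also covers $\beta_0+\beta_1e^{\beta_2x}$ and $\beta_0+\beta_1x/(\beta_2+x)$ for $\beta_1,\beta_2>0$ and $x\geq0$. Condition \ref{c4} allows normal, Laplace, skewed and discrete errors.

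Condition \ref{c3} is the substantive one. The quantile curves increase in $x$; for decreasing curves, replace $W$ by $-W$. The density of $X$ and that of $Y$ given $X$ are smooth and bounded away from zero on bounded, unknown supports. Some condition on the design is necessary. If $X$ and $U$ are standard normal and $Y=X+\epsilon$ as above, then $Y-W/2$ is independent of $W$ and equals $\epsilon$ plus independent normal noise, so the problem is exactly normal deconvolution.

\begin{theorem}\label{th:stab}
Under Conditions \ref{c1}--\ref{c4} there are an integer $K$ and a constant $C$ such that, for all $(\theta,F)$ and $(\wt\theta,\wt F)$ in $\Theta\times\cF$, with moment functions $\Lambda_k$ and $\wt\Lambda_k$,
\[
\|\wt\theta-\theta\|_0\le C\max_{k\le K}\|\wt\Lambda_k-\Lambda_k\|_{1/2}^{\gamma}.
\]
\end{theorem}
The proof is in Appendix~\ref{ap:stab}. Its outline is a known one in inverse problems: an estimate for the linearized map up to a compact term, a uniqueness argument that removes that term, and interpolation; see \citet{SU09}. Giving different orders to the components of a system follows \citet{DN55}.

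\begin{theorem}\label{th:upper}
Under Conditions \ref{c1}--\ref{c4} there is a constant $C$ such that, for $n\ge2$,
\[
\sup_{\Theta\times\cF}\pr\big(\|\wh\theta-\theta\|_0>C\rho_n\big)\le C/n,\qquad
\sup_{\Theta\times\cF}E\|\wh\theta-\theta\|_0\le C\rho_n .
\]
\end{theorem}
The proof is in Appendix~\ref{ap:upper}. The bound is uniform over all levels $t\in[0,1]$, and it also covers the quantile function of the latent covariate.

For the lower bounds, call $\theta_0=(\beta_0,\xi_0)\in\Theta$ \emph{interior} if it is infinitely differentiable, $\beta_0$ takes values in the interior of $\cB$, and the inequalities in \ref{c3} are strict.

\begin{theorem}\label{th:lower}
Assume \ref{c1} and \ref{c3}. Let $\theta_0$ be interior, let $U\sim N(0,\sigma^2)$ with $\sigma>0$ known, and let $\xi=\xi_0$ be known. For $0<\tau_1<\tau_2<1$ there is $c>0$ such that, for large $n$,
\[
\inf_{\check\beta}\ \sup_{\beta:(\beta,\xi_0)\in\Theta}\pr\Big\{\sup_{\tau_1\le t\le\tau_2}|\check\beta(t)-\beta(t)|\ge c\rho_n\Big\}\ge c,
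\]
where the infimum is over all estimators. For each fixed $\tau\in(0,1)$, the same bound holds for the event $|\check\beta(\tau)-\beta(\tau)|\ge cn^{-\alpha/(2\alpha+1)}$.
\end{theorem}
The proof is in Appendix~\ref{ap:lower}. Hence $\rho_n$ is the minimax rate whenever $\Theta$ has an interior point and $\cF$ contains a nondegenerate normal law. The rate is the same whether or not the distributions of $U$ and $X$ are given. Its exponent is $\alpha/(2\alpha+1)$ for a line and $\alpha/(2\alpha+5)$ for a quadratic or a cubic, and for every model it tends to $1/2$ as $\alpha\to\infty$.

Model \eqref{eq:model} is contained in the model that restricts only level $\tau$. The last assertion therefore shows that the root-$n$ rate stated in Theorem 2.1 of \citet{LMW26} cannot hold uniformly, for their estimator or any other. We note that their variance bound applies the cancellation identity for analytic functions to a squared modulus. That identity fails there: for an independent standard normal $V$, $E|W+\sqrt{-1}\,\sigma V|^2=E(X^2)+2\sigma^2$. Nothing below uses their theorem.

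\subsection{When some quantile levels are not modelled}
One might hope that it is enough to assume \eqref{eq:model} near the level of interest, or at all but a few levels. Fix an interior $\theta_0$ with quantile surface $Q_0$, and levels $0<t_-<\tau<t_+<1$ such that
\begin{equation}\label{eq:overlap}
Q_0(1,t_-)>Q_0(0,t_+).
\end{equation}
This always holds when $t_-$ and $t_+$ are close to $\tau$. If the covariate effect is strong enough that $Q_0(1,0)\ge Q_0(0,1)$, it holds even for levels far in the two tails. Let $G\subset(0,1)$ be any open set that contains $t_-$ and $t_+$ but not $\tau$. Let $\mathcal P_G$ be the set of laws of $\{\xi_0(s),\wt Q(s,t)\}$ for which $\|\wt Q-Q_0\|_\alpha\le1/(2L)$ and, for some $\beta$ with $(\beta,\xi_0)\in\Theta$,
\[
\wt Q(s,t)=m\{\xi_0(s),\beta(t)\}\qquad\text{for all $s$ and all }t\notin G.
\]
These laws have the same smoothness, monotonicity and edges as before. Only the parametric form at the levels in $G$ has been given up.

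\begin{theorem}\label{th:gap}
Assume \ref{c1}, \ref{c3} and \eqref{eq:overlap}, and let $U\sim N(0,\sigma^2)$ with $\sigma>0$ known. There is a constant $C$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P_G}\ \pr\big\{|\check\beta(\tau)-\beta(\tau)|\ge n^{-C/\log\log n}\big\}\ge\tfrac12 .
\]
\end{theorem}
The proof is in Appendix~\ref{ap:gap}. It uses moment matching, a standard tool for lower bounds in normal mixtures \citep{CL11,CGK25}. Here the moments are matched at every value of the response while all quantile restrictions outside $G$ are kept exactly.

\section{Discussion}
Specifying the model at all levels is a strong assumption, and Theorems~\ref{th:upper} and \ref{th:gap} show what it buys. Under our conditions it makes a severely ill-posed problem mildly ill-posed, and the distribution of the error need not be known. This answers, for models at all levels, the request of \citet{LMW26} for a method that allows flexible errors and avoids the slow rates of deconvolution. The distribution of the covariate is estimated along the way, at the same polynomial rate.

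The results have limits. The constants in Theorem~\ref{th:stab} come from compactness and are not explicit. The criterion \eqref{eq:crit} is not convex, and we have not studied its computation or its behaviour in finite samples. We have not treated unbounded responses, several error-prone covariates, or additional covariates measured without error. The rates in those cases remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{th:stab}}\label{ap:stab}
Positive constants $C,c$ may change from line to line and are uniform over $\Theta\times\cF$. We write $x_0=\xi(0)$ and $x_1=\xi(1)$. As functions of $(s,t)$, $m_x$ and $m_\beta$ are evaluated at $\{\xi(s),\beta(t)\}$. Note that $m_x=Q_s/\xi'\ge c$, and that $\Theta$ is compact in $C^{\alpha-1}$.

\subsubsection*{Linearization}
Let $S(t,y)$ be the length of $\{s:Q(s,t)\le y\}$ and $T(s,y)$ the length of $\{t:Q(s,t)\le y\}$. They solve $Q=y$ when there is a solution and equal $0$ or $1$ otherwise. By \ref{c3} they are Lipschitz in their arguments, and in $\theta$ for the supremum norm. The level curve $Q=y$ runs from $s_-=S(1,y)$ to $s_+=S(0,y)$.

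Let $v=(b,a)$ be a perturbation of $(\beta,\xi)$. The derivative of $E_\theta\psi(X,Y)$ in the direction $v$ is
\begin{equation}\label{eq:Pdot}
\dot P_\theta[v]\psi=\int_0^1g_\psi a\,ds+\int_0^1h_\psi\trans b\,dt,\quad
g_\psi(s)=\int_0^1(\psi_x+m_x\psi_y)\,dt,\quad h_\psi(t)=\int_0^1\psi_ym_\beta\,ds,
\end{equation}
with the derivatives of $\psi$ evaluated at $(\xi,Q)$. For a smooth function $\phi(x)$ put
$\chi_\phi(s,y)=\phi\{\xi(s)\}(m_x/Q_t)\{s,T(s,y)\}$ and define $D_\phi v=A_\phi a-B_\phi b$, where
\begin{align}
A_\phi a(y)&=\int_0^1\phi'\{\xi(s)\}T(s,y)a(s)\,ds-\int_{s_-}^{s_+}\chi_\phi(s,y)a(s)\,ds,\label{eq:A}\\
B_\phi b(y)&=\int_{T(1,y)}^{T(0,y)}\frac{\phi(\xi)m_\beta\trans}{Q_s}\{S(t,y),t\}\,b(t)\,dt.\label{eq:B}
\end{align}
We write $D_k$ when $\phi(x)=x^k$. The substitution $y=Q(s,t)$ shows that, for smooth $g$,
\begin{equation}\label{eq:weak}
\dot P_\theta[v]\{x^kg(y)\}=g(\overline y)D_kv(\overline y)-\int_{\underline y}^{\overline y}g'(y)D_kv(y)\,dy .
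\end{equation}
The same formula with $\Gamma_k$ in place of $D_kv$ gives $E_\theta\{X^kg(Y)\}$.

\begin{lemma}\label{lem:lin}
Let $\theta,\wt\theta\in\Theta$ and $v=\wt\theta-\theta$. For each $k$,
\[
\|\wt\Gamma_k-\Gamma_k\|_1\le C_k\|v\|_0,\qquad
\|\wt\Gamma_k-\Gamma_k-D^\theta_kv\|_{1/2}\le C_k\|v\|_0\|v\|_1^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:A} and \eqref{eq:B}, $D_k^\theta v(y)=\int_0^1\mathcal K^\theta(u,y)\trans v(u)\,du$ with a bounded kernel. The limits of integration and the integrands are Lipschitz in $y$ and in $\theta\in C^1$. Hence
\begin{equation}\label{eq:kerlip}
\int_0^1|\mathcal K^\theta(u,y)-\mathcal K^{\theta^*}(u,y^*)|\,du\le C(|y-y^*|+\|\theta-\theta^*\|_1),
\end{equation}
and in particular $\|D_k^\theta v\|_1\le C\|v\|_0$. Also $\|\Gamma_k\|_1\le C$, since $Y$ has density at most $L$. Both claims are therefore trivial unless $\|v\|_0$ is small, and then $\|v\|_1$ is small because $\|v\|_2\le2L$. In that case $\theta+\lambda v$ satisfies \ref{c3} with $2L$ in place of $L$ for $0\le\lambda\le1$, and \eqref{eq:weak} gives
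$\wt\Gamma_k-\Gamma_k=\int_0^1D_k^{\theta+\lambda v}v\,d\lambda$.
This proves the first claim. The remainder $R$ in the second claim satisfies $\|R\|_1\le C\|v\|_0$ and, by \eqref{eq:kerlip}, $\|R\|_0\le C\|v\|_0\|v\|_1$. Now use $\|R\|_{1/2}\le C(\|R\|_0\|R\|_1)^{1/2}$.
\end{proof}

\subsubsection*{Weak norms}
Extend a bounded function $w$ on $[0,1]$ by zero, and let $Iw(u)=\int_0^uw$. For $q\ge1$ put
\[
[w]_q=\|I^qw\|_{1/2},\qquad \langle w\rangle_q=\|I^qw\|_0,
\]
both norms being taken on $[0,2]$. On $[1,2]$, $I^qw$ is a polynomial whose derivatives at $1$ are $I^jw(1)$, $1\le j\le q$. These numbers are thus bounded by $C\langle w\rangle_q$. It follows that $[w]_q$ is at most the $\|\cdot\|_{1/2}$ norm of $I^qw$ on $[0,1]$ plus $C\langle w\rangle_q$. By $q$ integrations by parts it also follows that
\begin{equation}\label{eq:dual}
\Big|\int_0^1gw\Big|\le C\|g\|_q\langle w\rangle_q .
\end{equation}
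Reflecting $w$ about $1/2$ changes both norms by at most a constant factor. Indeed, the $q$-fold integrals from $0$ and from $1$ differ by a polynomial whose coefficients are controlled by \eqref{eq:dual}.

Suppose that $k(t,u)$ is defined for $0\le t\le u\le1$, that $\|k\|_{q+1}\le C$, and that
$k(t,u)=\kappa(u)(u-t)^{q-1}/(q-1)!+O\{(u-t)^q\}$. Then, on $[0,1]$,
\begin{equation}\label{eq:volterra}
\Big\|\int_0^uk(t,u)w(t)\,dt-\kappa(u)I^qw(u)\Big\|_{1}\le C\langle w\rangle_q ,
\end{equation}
because $q$ integrations by parts turn the difference into $(-1)^q\int_0^u\partial_t^qk(t,u)I^qw(t)\,dt$. Taking $k=g(t)(u-t)^{q-1}/(q-1)!$ and using \eqref{eq:dual}, we get $[gw]_q\le C\|g\|_{q+1}[w]_q$. Clearly also $[w]_{q+1}\le C[w]_q$.

For $v=(b,a)$, $l=0,1$ and $0\le i\le r$, let $w_{li}(t)=\partial_x^im_\beta\{x_l,\beta(t)\}\trans b(t)$, and define
\[
N_\theta(v)=[a]_1+\sum_{l,i}[w_{li}]_{r+i+1},\qquad
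N^-_\theta(v)=\langle a\rangle_1+\sum_{l,i}\langle w_{li}\rangle_{r+i+1}+\langle b\rangle_{2r+1}.
\]
Since $x_1-x_0\ge1/L$, Condition \ref{c2} and compactness give $b=\sum g_{li}w_{li}$ with $\|g_{li}\|_\alpha\le C$. Hence
\begin{equation}\label{eq:dom}
[v]_{2r+1}\le CN_\theta(v).
\end{equation}
We use the standard interpolation inequality $\|g\|_j\le C\|g\|_{1/2}^{\vartheta}\|g\|_{J}^{1-\vartheta}$, valid for integers $1\le j<J$ with $\vartheta=(J-j)/(J-1/2)$. Applied to $g=I^{2r+1}v$ on $[0,1]$ with $J=\alpha+2r+1$, it shows that if $\|v\|_\alpha\le2L$, then
\begin{equation}\label{eq:interp}
\|v\|_j\le CN_\theta(v)^{(\alpha-j)/(\alpha+2r+1/2)},\qquad j=0,1.
\end{equation}

\subsubsection*{The estimate at the edges}
\begin{lemma}\label{lem:edge}
For $\theta\in\Theta$ and bounded $v$, we have $N_\theta(v)\le C\,\Xi$, where
\[
\Xi=\max_{k\le3r+3}\|D_kv\|_{1/2}+N_\theta^-(v).
\]
\end{lemma}
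\begin{proof}
Let $M=2r+2\le\alpha-1$ and $\phi_j(x)=(x-x_0)^j(x_1-x)^M$. Then $\|D_{\phi_j}v\|_{1/2}\le C\Xi$ for $j\le r+1$. As $\phi_j(x_1)=0$, the lower limit in \eqref{eq:B} can be replaced by $0$ for these polynomials. Moreover, if $\|g\|_M\le C$ on the unit square, then
\begin{equation}\label{eq:smooth}
(t,y)\mapsto\{(x_1-\xi)^Mg\}\{S(t,y),t\}\quad\text{has bounded $\|\cdot\|_M$ norm on }\{y\ge Q(0,t)\}.
\end{equation}
This holds for $Q(0,t)\le y\le Q(1,t)$ by the implicit function theorem. The derivatives of order less than $M$ vanish on $y=Q(1,t)$, and the function is zero beyond.

\emph{Step 1: the distribution of the covariate.} Integrating \eqref{eq:A} by parts gives
\begin{equation}\label{eq:Aparts}
A_\phi a(y)=\chi_\phi(s_-,y)Ia(s_-)-\chi_\phi(s_+,y)Ia(s_+)+R_\phi(y),
\end{equation}
where
\[
R_\phi(y)=\phi'(x_1)T(1,y)Ia(1)-\int_0^1\partial_s\{\phi'(\xi)T\}\,Ia\,ds+\int_{s_-}^{s_+}\partial_s\chi_\phi\,Ia\,ds .
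\]
Since $\alpha\ge3$, these kernels are bounded and piecewise Lipschitz, with break points $s_\pm$ that are Lipschitz in $y$. Hence $\|R_\phi\|_1\le C\langle a\rangle_1$.

Take $y=Q(u,1)$ with $0\le u\le1/2$, so that $s_-=u$ and $T(0,y)=1$. Then $B_{\phi_j}b(y)$ is an integral over all of $[0,1]$. By \eqref{eq:smooth} and \eqref{eq:dual}, it is bounded and Lipschitz in $u$ with constant $C\langle b\rangle_{2r+1}$. In the combination
\[
\{\xi(s_+)-x_0\}D_{\phi_0}v(y)-D_{\phi_1}v(y)
\]
the terms in $Ia(s_+)$ cancel, and $Ia(u)$ has the coefficient
\[
\{\xi(s_+)-\xi(u)\}\{x_1-\xi(u)\}^M(m_x/Q_t)(u,1).
\]
Either $s_+=1$, or $Q(s_+,0)=Q(u,1)\ge Q(u,0)+1/L$. In both cases $s_+-u\ge c$. So the coefficient is Lipschitz and bounded away from zero, and $\|Ia\|_{1/2}\le C\Xi$ on $[0,1/2]$.

The reflection $(s,t,x,y)\mapsto(1-s,1-t,-x,-y)$ gives a model of the same form, exchanges the two edges, and changes $\Xi$ by at most a constant factor. It yields the same bound on $[1/2,1]$. Thus $[a]_1\le C\Xi$. By \eqref{eq:Aparts}, $\|A_{\phi_j}a\|_{1/2}\le C\Xi$, and therefore
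\begin{equation}\label{eq:Bbound}
\|B_{\phi_j}b\|_{1/2}\le C\Xi,\qquad 0\le j\le r.
\end{equation}

\emph{Step 2: the coefficients.} Now take $y=Q(0,u)$ with $0\le u\le1$. For $t\le u$ write $x=\xi\{S(t,y)\}$ and $\omega=(x_1-x)^M/Q_s\{S(t,y),t\}$. Expanding $m_\beta$ about $x_0$ gives, with a smooth vector function $\zeta$,
\[
B_{\phi_j}b(y)=\sum_{i=0}^r\frac1{i!}\int_0^u(x-x_0)^{i+j}\omega\,w_{0i}\,dt+\int_0^u(x-x_0)^{r+j+1}\omega\,\zeta\{x,\beta(t)\}\trans b\,dt .
\]
All the kernels have bounded $\|\cdot\|_M$ norm by \eqref{eq:smooth}. Further,
\[
x-x_0=\lambda(u)(u-t)+O\{(u-t)^2\},\qquad \omega=\omega_0(u)+O(u-t),
\]
where $\lambda(u)=(Q_t/m_x)(0,u)$ and $\omega_0(u)=(x_1-x_0)^M/Q_s(0,u)$ are Lipschitz and bounded away from zero.

Apply $I^{r-j}$ in the variable $u$. For $j<r$ this replaces a kernel $k(t,u)$ by
\[
(u-t)^{r-j}\int_0^1\frac{(1-\vartheta)^{r-j-1}}{(r-j-1)!}\,k\{t,t+\vartheta(u-t)\}\,d\vartheta .
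\]
The norm $\|\cdot\|_M$ stays bounded, and a leading term $(u-t)^{i+j}$ becomes $(i+j)!\,(u-t)^{r+i}/(r+i)!$. The last kernel becomes $O\{(u-t)^{2r+1}\}$. Use \eqref{eq:volterra} with $q=r+i+1$ for the $i$th term, and with $q=2r+1$ and $\kappa=0$ for the last. Together with \eqref{eq:Bbound} this gives, on $[0,1]$,
\[
\Big\|\omega_0\lambda^j\sum_{i=0}^r(i+j)!\,\frac{\lambda^i}{i!}\,I^{r+i+1}w_{0i}\Big\|_{1/2}\le C\Xi,\qquad 0\le j\le r.
\]
The matrix with entries $(i+j)!=\int_0^\infty z^{i+j}e^{-z}dz$ is positive definite. Hence $[w_{0i}]_{r+i+1}\le C\Xi$ for each $i$. Reflection gives the same bound for $w_{1i}$.
\end{proof}

\subsubsection*{Completion of the proof}
By \eqref{eq:interp} it suffices to find $K$ and $C$ with
$N_\theta(\wt\theta-\theta)\le C\max_{k\le K}\|\wt\Lambda_k-\Lambda_k\|_{1/2}$.
Suppose that there are none. Then for $\nu=1,2,\dots$ there are $(\theta_\nu,F_\nu)$ and $(\wt\theta_\nu,\wt F_\nu)$ such that
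\begin{equation}\label{eq:contra}
\max_{k\le\nu}\|\wt\Lambda_{\nu k}-\Lambda_{\nu k}\|_{1/2}<\epsilon_\nu/\nu,\qquad \epsilon_\nu=N_{\theta_\nu}(\wt\theta_\nu-\theta_\nu)\le C.
\end{equation}
We pass to subsequences without comment. We may assume that $\theta_\nu\to\theta$ and $\wt\theta_\nu\to\wt\theta$ in $C^{\alpha-1}$, and that $F_\nu\to F$ and $\wt F_\nu\to\wt F$ weakly and with all moments.

\emph{Step 1: the limits agree.} The two limits have the same functions $\Lambda_k$. The left endpoint $y_0=Q(0,0)$ of the support of $Y$ is determined by $\Lambda_0$. Since $Y\le y$ forces $0\le X-x_0\le C(y-y_0)$, we have $\Lambda_k(y)/\Lambda_0(y)\to E(x_0+U)^k$ as $y\downarrow y_0$. Because $E(U)=0$, this determines $x_0$ and then all $\mu_k$. By \eqref{eq:binom} it determines all $\Gamma_k$, and hence the law of $(X,Y)$. By \ref{c1}, $\wt\theta=\theta$. In particular $\epsilon_\nu\to0$.

\emph{Step 2: the limiting direction.} Let $v_\nu=(b_\nu,a_\nu)=(\wt\theta_\nu-\theta_\nu)/\epsilon_\nu$, so that $N_{\theta_\nu}(v_\nu)=1$. By \eqref{eq:interp}, the remainder in Lemma~\ref{lem:lin} is at most $C_k\epsilon_\nu^{(3\alpha-1)/(2\alpha+4r+1)}$. This is $o(\epsilon_\nu)$ because $\alpha>4r+2$. So for each $k$,
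\begin{equation}\label{eq:close}
\|(\wt\Gamma_{\nu k}-\Gamma_{\nu k})/\epsilon_\nu-D_k^{\theta_\nu}v_\nu\|_{1/2}\to0 .
\end{equation}
By \eqref{eq:dual} and \eqref{eq:dom}, the functionals $g\mapsto\int ga_\nu$ on $C^1[0,1]$ and $h\mapsto\int h\trans b_\nu$ on $C^{2r+1}[0,1]^p$ are uniformly bounded. These spaces are separable, so we may assume that the functionals converge pointwise to bounded functionals $\ell_1$ and $\ell_2$. For smooth $\psi$, the functions $g_\psi,h_\psi$ computed at $\theta_\nu$ converge in $C^{2r+1}$ to those computed at $\theta$. Hence
\[
\dot P_{\theta_\nu}[v_\nu]\psi\to\dot P\psi:=\ell_1(g_\psi)+\ell_2(h_\psi),
\]
and $\dot P$ is continuous for the $C^{2r+2}$ norm on $\cX\times[\underline y,\overline y]$.

Form the formal power series $\mu(z)=\sum\mu_kz^k/k!$ and $\Gamma(z)=\sum\Gamma_kz^k/k!$, and likewise $\Lambda(z)$. Then \eqref{eq:binom} reads $\Lambda=\mu\Gamma$, so that
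\[
\frac{\wt\Gamma_\nu-\Gamma_\nu}{\epsilon_\nu}=\pi_\nu\Gamma_\nu+\frac{\wt\Lambda_\nu-\Lambda_\nu}{\epsilon_\nu\wt\mu_\nu},\qquad
\pi_\nu(z)=\frac{\mu_\nu(z)-\wt\mu_\nu(z)}{\epsilon_\nu\wt\mu_\nu(z)} .
\]
The series $\pi_\nu$ does not depend on $y$. It has no constant or linear term, since both errors are centred. By \eqref{eq:contra} and \eqref{eq:close},
\begin{equation}\label{eq:series}
\sum_kD_k^{\theta_\nu}v_\nu\,z^k/k!=\pi_\nu(z)\Gamma_\nu(z)+o(1),
\end{equation}
coefficient by coefficient in the norm $\|\cdot\|_{1/2}$. At $y=\overline y$, the coefficients on the left converge to $\dot P(x^k)/k!$, while $\Gamma_\nu(z)$ converges and has constant term one. So $\pi_\nu$ converges coefficientwise to a series $\pi$. By \eqref{eq:weak}, for each smooth $g$,
\begin{equation}\label{eq:mult}
\dot P\{e^{zx}g(y)\}=\pi(z)\,E_\theta\{e^{zX}g(Y)\}
\end{equation}
as formal power series.

\emph{Step 3: a change of the error law cannot imitate a change of $\theta$.} We show that $\pi=0$. The left side of \eqref{eq:mult} and the expectation on the right are entire in $z$. Given $R>0$, choose $g\ge0$ with $g(y_0)>0$ and with support so close to $y_0$ that $|X-x_0|\le1/(2R)$ whenever $g(Y)>0$. Then $|e^{z(X-x_0)}-1|\le e^{1/2}-1<1$ on this event for $|z|\le R$, so the expectation has no zero in that disc. Hence $\pi$ is entire.

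Now take $g=1$. Then $\pi(z)=z\ell_1(e^{z\xi})/E_\theta(e^{zX})$. Let $H(z)=\max(|e^{zx_0}|,|e^{zx_1}|)$. The density $f_X$ has two bounded derivatives on $[x_0,x_1]$, so
\[
zE_\theta(e^{zX})=f_X(x_1)e^{zx_1}-f_X(x_0)e^{zx_0}+O\{H(z)/|z|\},
\]
with $f_X(x_0),f_X(x_1)>0$. Consider the square contours
$\max(|\mathrm{Re}\,z|,|\mathrm{Im}\,z|)=R_j$, where $R_j\to\infty$ is chosen so that $\exp\{\sqrt{-1}R_j(x_1-x_0)\}=-1$. On the horizontal sides the two main terms have the same argument. On the vertical sides one of them dominates. Thus $|E_\theta(e^{zX})|\ge cH(z)/|z|$ on all large contours. Since $|\ell_1(e^{z\xi})|\le C|z|H(z)$, we have $|\pi(z)|\le C|z|^3$ there, and $\pi$ is a polynomial by Cauchy's estimates.

For real $z\to+\infty$ we can say more. Because $|Ia_\nu(1)-Ia_\nu(s)|\le(1-s)^{1/2}$,
\[
\int_0^1e^{z\xi}a_\nu\,ds=e^{zx_0}Ia_\nu(1)+\int_0^1z\xi'e^{z\xi}\{Ia_\nu(1)-Ia_\nu(s)\}\,ds=O(z^{-1/2}e^{zx_1})
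\]
uniformly in $\nu$. So $\pi(z)=O(z^{3/2})$, and $\pi$ has degree at most one. It has no constant or linear term, so $\pi=0$. By \eqref{eq:series},
\begin{equation}\label{eq:Dzero}
\|D_k^{\theta_\nu}v_\nu\|_{1/2}\to0\qquad\text{for every }k,
\end{equation}
and by \eqref{eq:mult}, $\dot P\psi=0$ for every polynomial $\psi(x,y)$.

\emph{Step 4: the limiting direction is zero.} For a polynomial $\psi(x)$ we have $h_\psi=0$ and $g_\psi=\psi'\circ\xi$. Such functions are dense in $C^1[0,1]$, so $\ell_1=0$. Therefore
\[
\ell_2\Big\{\int_0^1\Psi(s,\cdot)\,m_\beta(s,\cdot)\,ds\Big\}=0
\]
whenever $\Psi$ is a polynomial in $(\xi,Q)$. The map $(s,t)\mapsto(\xi,Q)$ extends to a $C^{2r+1}$ diffeomorphism of a neighbourhood of the unit square. By polynomial approximation, the identity thus holds for every $\Psi$ of class $C^{2r+1}$. The matrix $\Omega(t)=\int_0^1m_\beta m_\beta\trans ds$ is nonsingular by \ref{c2}. Given $h\in C^{2r+1}[0,1]^p$, the choice $\Psi=m_\beta\trans\Omega^{-1}h$ gives $\ell_2(h)=0$. So $\ell_2=0$.

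Let $w_\nu$ be any one of $a_\nu$, a component of $b_\nu$, or a function $w_{li}$ formed from $(\theta_\nu,v_\nu)$. Let $q$ be its index in $N^-$. Since $\ell_1=\ell_2=0$, we have $\int_0^1t^kw_\nu\,dt\to0$ for every $k$. Hence all moments of $I^qw_\nu$ on $[0,2]$ tend to zero. As $[w_\nu]_q\le C$, the Arzel\`a--Ascoli theorem shows that $I^qw_\nu\to0$ uniformly. Thus $N^-_{\theta_\nu}(v_\nu)\to0$. With \eqref{eq:Dzero}, Lemma~\ref{lem:edge} gives $1=N_{\theta_\nu}(v_\nu)\to0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}
We first bound the criterion at the true parameter. Choose $C_0\ge1$ with $|X|\le C_0$. For every $k$,
\[
e^{-k^2}|W|^k\le\mathcal E(U):=\exp\{\log^2(C_0+|U|)/4\}.
\]
By \ref{c4}, $E\{\mathcal E(U)^2\}\le C$. Since $U$ is independent of $Y$ and $Y$ has density at most $L$, the variable $e^{-k^2}W^k\one(Y\in J)$ has second moment at most $C|J|$.

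Multiply this variable by $\one(|U|\le2L\log n)$. With probability at least $1-L/n$, no observation is affected. The expectation changes by at most $C/n$, by the Cauchy--Schwarz inequality. The truncated variable is bounded by $\mathcal E(2L\log n)=n^{o(1)}$. By Bernstein's inequality its centred average is at most
\[
C(|J|\log n/n)^{1/2}+n^{-1+o(1)}
\]
in absolute value, with probability at least $1-2n^{-3}$. There are $O(n^2)$ pairs $(k,J)$, and $|J|\ge n^{-1/2}$. So, with probability at least $1-C/n$,
\[
\Delta_n(\wh\theta,\wh F)\le\Delta_n(\theta,F)\le\delta_n:=C(\log n/n)^{1/2}.
\]

Work on this event, with $n\ge K$. Let $d=\|\wh\theta-\theta\|_0$, and let $\wh\Lambda_k$ and $\wh\mu_k$ belong to $(\wh\theta,\wh F)$. For $k\le K$, the increment of $\wh\Lambda_k-\Lambda_k$ over $J\in\mathcal J_n$ is at most $C\delta_n|J|^{1/2}$. Taking the longest $J$ and using \eqref{eq:binom} inductively gives $|\wh\mu_k-\mu_k|\le C(\delta_n+d)$. With Lemma~\ref{lem:lin}, this yields $\|\wh\Lambda_k-\Lambda_k\|_1\le C(\delta_n+d)$.

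An interval of length $l$ is the union of at most one member of $\mathcal J_n$ and pieces of total length at most $\min(l,2n^{-1/2})$. Since $\wh\Lambda_k-\Lambda_k$ vanishes at $\underline y$, we obtain
\[
\max_{k\le K}\|\wh\Lambda_k-\Lambda_k\|_{1/2}\le C(\delta_n+n^{-1/4}d).
\]
Theorem~\ref{th:stab} now gives $d\le C\delta_n^\gamma+C(n^{-1/4}d)^\gamma$. Hence either $d\le C\delta_n^\gamma\le C\rho_n$, or
\[
d\le Cn^{-\gamma/\{4(1-\gamma)\}}=Cn^{-\alpha/(8r+2)}\le Cn^{-1/2}\le C\rho_n .
\]
Because $\Theta$ is bounded, the bound in expectation follows, and so does the case $n<K$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
All quantities refer to $\theta_0$, and we drop its subscript. Constants may now depend on $\theta_0,\sigma,\tau_1,\tau_2$. Let $\|\phi\|_{(y)}$ be the $\|\cdot\|_{2r+2}$ norm of $\phi$ on the chord $[\xi(s_-),\xi(s_+)]$. The next lemma constructs a perturbation that is nearly invisible from both edges.

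\begin{lemma}\label{lem:bump}
For small $h$ and every interval $H=[t_0-h,t_0+h]\subset[\tau_1,\tau_2]$, there is a function $b$ supported in $H$, with $\|b\|_0=1$ and $\|b\|_j\le Ch^{-j}$ for $j\le\alpha$, such that for all smooth $\phi$ and almost all $y$,
\[
|\partial_yB_\phi b(y)|\le C\|\phi\|_{(y)}\{h^{2r}\one(y\in\mathcal Y)+h^{2r+2}\},\qquad \mathcal Y=Q(0,H)\cup Q(1,H).
\]
\end{lemma}
\begin{proof}
Take $b(t_0+hz)=(1-z^2)^{\alpha+1}V(z)$ for $|z|\le1$, where $V$ is a vector of $p$ polynomials of degree less than $d_0$. Write $\delta(x,t)=m_\beta\{x,\beta(t)\}\trans b(t)$. For $y=Q(0,u)$ with $u\in H$ and $h$ small,
\begin{equation}\label{eq:left}
B_\phi b(y)=\int_{t_0-h}^u\phi(x)\,\omega\,\delta(x,t)\,dt ,
\end{equation}
where $x=\xi\{S(t,y)\}$ and now $\omega=1/Q_s\{S(t,y),t\}$. Both are smooth on $t_0-h\le t\le u\le t_0+h$, uniformly in $t_0$ and $h$, and $x-x_0=O(h)$. Let $B_j(u)$ denote \eqref{eq:left} for $\phi(x)=(x-x_0)^j$.

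We impose two sets of linear constraints on $V$.
\begin{enumerate}[label=(\roman*)]
\item Each component of $b$ is orthogonal to the polynomials of degree at most $2r$.
\item For $0\le j<r$, replace the kernel $(x-x_0)^j\omega m_\beta\trans$ of $B_j$ by its Taylor polynomial of degree $2r$ at $(t_0,t_0)$. The result is a polynomial in $u$ of degree at most $d_0+2\alpha+2r+2$, and we require it to be zero. We impose the analogous $r$ conditions at the edge $x_1$.
\end{enumerate}
There are at most $p(2r+1)+2r(d_0+2\alpha+2r+3)$ equations in $pd_0$ unknowns. Since $p>2r$, there is a nonzero solution for a fixed large $d_0$. Normalize it by $\|b\|_0=1$. The bounds on $\|b\|_j$ follow from the equivalence of norms in finite dimensions.

If $y<Q(0,t_0-h)$ or $y>Q(1,t_0+h)$, then $B_\phi b(y)=0$. Between the two parts of $\mathcal Y$, the integral \eqref{eq:B} covers all of $H$ and its kernel is smooth. There (i) gives the bound $C\|\phi\|_{(y)}h^{2r+2}$. By reflection it remains to treat \eqref{eq:left}. For $r=0$ it suffices to differentiate in $u$. So let $r\ge1$. By (ii),
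\begin{equation}\label{eq:small}
B_j=O(h^{2r+2}),\qquad B_j'=O(h^{2r+1}),\qquad 0\le j<r .
\end{equation}

For $i<r$ write $\partial_x^i\delta(x_0,t_0+hz)=P_i(z)+O(h^r)$, with polynomials $P_i$ of bounded degree. Let $\varrho=\max_{i<r}h^i\sup_{|z|\le1}|P_i(z)|$. Put $\lambda=(Q_t/m_x)(0,t_0)$ and $\omega_0=1/Q_s(0,t_0)$. Taylor expansion gives
\[
h^{-j-1}B_j(t_0+hz')=\omega_0\lambda^j\sum_{i<r}\int_{-1}^{z'}(z'-z)^{i+j}\,\frac{\lambda^ih^iP_i(z)}{i!}\,dz+O(h\varrho+h^r).
\]
Consider the linear map
\[
(R_i)_{i<r}\mapsto\Big\{\sum_{i<r}\int_{-1}^{z'}(z'-z)^{i+j}R_i(z)\,dz\Big\}_{j<r}.
\]
Differentiating its $j$th component $j+1$ times gives $\sum_i(i+j)!\,I^iR_i$, with integration now starting at $-1$. The matrix $\{(i+j)!\}$ is nonsingular, so the map is injective. It is therefore bounded below on polynomials of bounded degree. With \eqref{eq:small} we get $\varrho\le C(h\varrho+h^r)$, and so $\varrho\le Ch^r$. Consequently $\delta=O(h^r)$ and $\partial_x\delta=O(h^{r-1})$ in \eqref{eq:left}.

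Finally, split $\phi$ into its Taylor polynomial of degree $r-1$ at $x_0$ and a remainder $\phi^*$. By \eqref{eq:small}, the polynomial contributes at most $C\|\phi\|_{(y)}h^{2r+1}$ to the derivative of \eqref{eq:left}. For the remainder there is no boundary term, since $\phi^*(x_0)=0$, and $|\partial_u(\phi^*\omega\delta)|\le C\|\phi\|_{(y)}h^{2r-1}$. Integration over an interval of length at most $2h$ gives the claim.
\end{proof}

Let $\eta=c_0h^\alpha$ and $\wt\beta=\beta+\eta b$. For small $c_0$, $(\wt\beta,\xi)\in\Theta$, and the support of $(X,Y)$ is unchanged. Let $\phi_w(x)$ be the $N(x,\sigma^2)$ density at $w$. The density of $(W,Y)$ is
\[
f(w,y)=\int_{s_-}^{s_+}\phi_w\{\xi(s)\}\,\partial_yT(s,y)\,ds,\qquad \partial_yT=1/Q_t(s,T),
\]
and similarly for the perturbed density $\wt f$. Regard $\delta=m_\beta\trans b$ as a function of $(s,t)$. Then
\[
\wt Q-Q=\eta\delta+O(\eta^2),\qquad \wt Q_t-Q_t=\eta\delta_t+O(\eta^2/h),\qquad \wt Q_{tt}-Q_{tt}=O(\eta/h^2).
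\]
Hence $\wt T-T=-\eta(\delta/Q_t)(s,T)+O(\eta^2/h)$ for $s_-<s<s_+$, and
\[
\partial_y\wt T=1/\wt Q_t(s,\wt T)=\partial_yT-\eta\,\partial_y\{(\delta/Q_t)(s,T)\}+O(\eta^2/h^2).
\]
The substitution $t=T(s,y)$ in \eqref{eq:B} shows that $B_\phi b=\int_0^1\phi(\xi)(\delta/Q_t)(s,T)\,ds$. Therefore
\[
\wt f-f=-\eta\,\partial_yB_{\phi_w}b+O(\eta^2/h^2)f .
\]

The first term vanishes unless $Q(0,\tau_1)\le y\le Q(1,\tau_2)$. For such $y$ the chord has length at least $c$. Since $|\partial_x\log\phi_w|\le C(1+|w|)$, the supremum of $\phi_w$ on the chord is at most $C(1+|w|)f(w,y)$. It follows that $\|\phi_w\|_{(y)}\le C(1+|w|)^{2r+3}f(w,y)$. The conditional moments of $W$ given $Y$ are bounded, and $\pr(Y\in\mathcal Y)\le Ch$. Lemma~\ref{lem:bump} thus gives
\begin{equation}\label{eq:chi}
\iint\frac{(\wt f-f)^2}{f}\le C\eta^2h^{4r+1}+C\eta^4h^{-4}\le Cc_0^2h^{2\alpha+4r+1},
\end{equation}
where we used $2\alpha\ge4r+5$.

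Take $h=(\log n/n)^{1/(2\alpha+4r+1)}$ and $M_n\ge c/h$ disjoint intervals $H$ in $[\tau_1,\tau_2]$. The resulting alternatives are at supremum distance $\eta=c_0\rho_n$ from one another and from $\beta$. By \eqref{eq:chi}, the Kullback--Leibler divergence of each from the unperturbed law of the sample is at most $Cc_0^2\log n$. For small $c_0$ this is below $(\log M_n)/10$. Fano's method \citep[Theorem 2.5]{Tsy09} then shows that every estimator has error at least $\eta/2$ with probability bounded away from zero under one of these laws. This is the first assertion.

For the second, take $t_0=\tau$ and a fixed $V$ with $V(0)\ne0$ and $\int b=0$. The argument above with $r$ replaced by $0$ uses no other constraint, and gives \eqref{eq:chi} with $r=0$. Take $h=n^{-1/(2\alpha+1)}$. For small $c_0$ the two laws of the sample are within total variation distance $1/2$, while the values of $\beta(\tau)$ differ by $ch^\alpha$. Le Cam's two-point bound completes the proof. \qed

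\subsection{Proof of Theorem \ref{th:gap}}\label{ap:gap}
We again drop the subscript of $\theta_0$. Fix a closed interval $H\subset(t_-,t_+)$ and an infinitely differentiable $b$ supported in $H$ with $b(\tau)\ne0$. Let $Q^\eta$ and $T^\eta$ belong to $(\beta+\eta b,\xi)$, which lies in $\Theta$ for small $\eta>0$. The function $T^\eta-T$ is smooth, vanishes unless $T\in H$, and satisfies $\|T^\eta-T\|_{\alpha+1}\le C\eta$. Put
\[
d_k(y)=\int_0^1\xi(s)^k(T^\eta-T)(s,y)\,ds,\qquad\text{so that}\quad\|d_k\|_{\alpha+1}\le C^{k+1}\eta .
\]
All $d_k$ vanish outside one compact subinterval $\mathcal Y$ of $(Q(0,t_-),Q(1,t_+))$. We cancel $d_0,\dots,d_K$ by changing only levels in $G$.

By \eqref{eq:overlap}, each $y\in\mathcal Y$ equals $Q(s,t_-)$ or $Q(s,t_+)$ for some $s\in(0,1)$. So there are finitely many closed rectangles $\mathcal S_l\times\mathcal Y_l$ on which $T\in G\setminus H$, such that the interiors of the $\mathcal Y_l$ cover $\mathcal Y$. Choose smooth functions $\psi_l$ supported in $\mathcal Y_l$ with $\sum_l\psi_l=1$ on $\mathcal Y$. Choose smooth nonzero $\varpi_l\ge0$ supported in $\mathcal S_l$.

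For $K\ge1$, let $\Omega_l$ be the matrix with entries $\int\xi^{j+k}\varpi_l\,ds$, $0\le j,k\le K$. The coefficients of a polynomial of degree $K$ are at most $C^K$ times its $L^2$ norm on a fixed interval, as one sees by expanding in Legendre polynomials. Hence the entries of $\Omega_l^{-1}$ are at most $C^K$. The functions $e_{lk}=\varpi_l\sum_j(\Omega_l^{-1})_{kj}\xi^j$ therefore satisfy
\[
\int_0^1\xi^je_{lk}\,ds=\one(j=k)\quad(0\le j,k\le K),\qquad \|e_{lk}\|_{\alpha+1}\le C^K .
\]
Define
\[
\wt T(s,y)=T^\eta(s,y)-\sum_l\sum_{k=0}^K\psi_l(y)d_k(y)e_{lk}(s).
\]
Then $\|\wt T-T\|_{\alpha+1}\le C_1^K\eta$ for a constant $C_1\ge1$, and
\begin{equation}\label{eq:match}
\int_0^1\xi(s)^j(\wt T-T)(s,y)\,ds=0\qquad\text{for all $y$ and all }j\le K .
\end{equation}

Take $\eta=(2C_1)^{-K}$. For large $K$, $\wt T(s,\cdot)$ is a distribution function with positive density on $[Q(s,0),Q(s,1)]$, and its inverse $\wt Q$ satisfies $\|\wt Q-Q\|_\alpha\le1/(2L)$. On the rectangles we have $T^\eta=T\in G$. So if $t\notin G$, the point $\{s,Q^\eta(s,t)\}$ lies in no rectangle, and $\wt Q(s,t)=Q^\eta(s,t)$. Thus $\wt Q$ defines a member of $\mathcal P_G$ whose coefficient at level $\tau$ is $\beta(\tau)+\eta b(\tau)$.

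The two densities of $(W,Y)$ differ by $\int_0^1\phi_w\{\xi(s)\}\,\partial_y(\wt T-T)\,ds$. By \eqref{eq:match} we may subtract from $\phi_w$ its Taylor polynomial of degree $K$ at $x=0$. The $k$th derivative of the $N(0,\sigma^2)$ density has $L^1$ norm at most $\sigma^{-k}(k!)^{1/2}$, by the Cauchy--Schwarz inequality for Hermite polynomials. The integral form of the Taylor remainder then bounds the total variation distance between the two laws by $C^{K+1}/\{(K+1)!\}^{1/2}$.

For $K=\lceil3\log n/\log\log n\rceil$ this bound is $n^{-3/2+o(1)}$. So the total variation distance between the two laws of the sample tends to zero, while the coefficients at level $\tau$ differ by $(2C_1)^{-K}|b(\tau)|\ge2n^{-C/\log\log n}$. Le Cam's two-point bound proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem[Cai and Low(2011)]{CL11} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
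\bibitem[Carroll and Hall(1988)]{CH88} Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.
\bibitem[Carroll et al.(2006)]{CRSC06} Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). \emph{Measurement Error in Nonlinear Models}, 2nd ed. Chapman and Hall/CRC.
\bibitem[Chen et al.(2025)]{CGK25} Chen, J., Gu, J. and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.
\bibitem[Dattner et al.(2016)]{DRT16} Dattner, I., Rei\ss, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22, 143--192.
\bibitem[Davies and Kovac(2001)]{DK01} Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
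\bibitem[Douglis and Nirenberg(1955)]{DN55} Douglis, A. and Nirenberg, L. (1955). Interior estimates for elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.} 8, 503--538.
\bibitem[Fan(1991)]{Fan91} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\bibitem[Fan and Truong(1993)]{FT93} Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1900--1925.
\bibitem[Firpo et al.(2017)]{FGS17} Firpo, S., Galvao, A. F. and Song, S. (2017). Measurement errors in quantile regression models. \emph{J. Econometrics} 198, 146--164.
\bibitem[Hausman et al.(2021)]{HLLP21} Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021). Errors in the dependent variable of quantile regression models. \emph{Econometrica} 89, 849--873.
\bibitem[He and Liang(2000)]{HL00} He, X. and Liang, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. \emph{Statist. Sinica} 10, 129--140.
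\bibitem[Koenker and Bassett(1978)]{KB78} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\bibitem[Li et al.(2026)]{LMW26} Li, M., Ma, Y. and Wang, L. (2026). Quantile regression with measurement errors. arXiv:2607.00188.
\bibitem[Li and Vuong(1998)]{LV98} Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65, 139--165.
\bibitem[Nemirovski(1985)]{Nem85} Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.} 23, 1--11.
\bibitem[Reiers{\o}l(1950)]{Rei50} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\bibitem[Schennach(2008)]{Sch08} Schennach, S. M. (2008). Quantile regression with mismeasured covariates. \emph{Econometric Theory} 24, 1010--1043.
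\bibitem[Schennach and Hu(2013)]{SH13} Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.
\bibitem[Stefanov and Uhlmann(2009)]{SU09} Stefanov, P. and Uhlmann, G. (2009). Linearizing non-linear inverse problems and an application to inverse backscattering. \emph{J. Funct. Anal.} 256, 2842--2866.
\bibitem[Su(2026)]{Su26} Su, X. (2026). Endogenous quantile regression with measurement error in dependent variable. arXiv:2605.20601.
\bibitem[Tsybakov(2009)]{Tsy09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et al.(2012)]{WSZ12} Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika} 99, 405--421.
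\bibitem[Wei and Carroll(2009)]{WC09} Wei, Y. and Carroll, R. J. (2009). Quantile regression with measurement error. \emph{J. Amer. Statist. Assoc.} 104, 1129--1143.
\end{thebibliography}

\end{document}
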